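# Sharp thresholds for factor recovery in nonlinear structured latent factor models with a Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear structured factor models and Gaussian process latent variable models (GPLVM) are commonly fitted by integrating out the unknown links and maximizing over the factor scores. We determine how many items $J$ this joint MAP estimator needs in order to recover the factors of $N$ subjects, for the squared exponential kernel and a bounded parameter space. In the single-index model the answer depends on the design. The threshold is $J=N^{1/2}$ if some factor never shares an item with another factor, and $J=N^{1/3}$ otherwise. For the GPLVM it is $N^{1/2}$ in every latent dimension. Above the threshold, every structurally identifiable factor is recovered up to location and scale. At any smaller positive power of $N$, every global maximizer is inconsistent, although it estimates the mean responses at a nearly parametric rate. Multiplying the prior variance by $\min(1,J/N)$ removes the threshold and gives consistency whenever $N,J\to\infty$. With $J$ fixed, no estimator is consistent.

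## 1 Introduction

Confirmatory factor analysis aims at scores that can be interpreted. When the link between factors and responses is known, Chen, Li and Zhang (2020) showed that an intersection condition on the design decides which factors are identifiable. They also showed that joint maximum likelihood over a bounded set recovers those factors as $N,J\to\infty$. Cui and Xu (2026) treat further structured designs.

Zhang, Wang and Shi (2025) gave each item its own unknown link with a Gaussian process prior. Following the GPLVM of Lawrence (2005), they integrate out the links and maximize over scores, loadings and hyperparameters. Their Theorem 2 asserts that the scores are consistent as $N\to\infty$ with $J$ fixed. For randomly sampled factors this is impossible, because the scores are incidental parameters (Neyman and Scott, 1948). Their underlying question is therefore open: when do the fitted scores measure the true factors?

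Earlier results do not answer it. Overfitting by the MAP estimator of the GPLVM is discussed by Damianou, Titsias and Lawrence (2014) and observed by Lalchand, Ravuri and Lawrence (2022). Li et al. (2024) analyse its collapse for the linear kernel. Qaqish, Banerjee and Li (2026) give likelihood theory for the squared exponential kernel with observed inputs. Whiteley, Gray and Rubin-Delanchy (2022) and Feng (2023) use principal components to recover a latent manifold and the mean structure. Lyu and Fu (2022) identify the latent subspace of noiseless mixtures with invertible links.

The difficulty is that a good fit says little about the scores, since a nonlinear change of scores can be absorbed into the links. In general the prior must select the right coordinates. At the true scores it contributes roughly $J$ to the objective, whereas fitting noise contributes roughly $N$. One might therefore expect recovery to need $J\gtrsim N$.

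This paper makes three contributions. First, we show that far fewer items suffice, and we find the exact exponent for every design. Second, we show that cross-loadings lower this exponent from $1/2$ to $1/3$, so that simple structure is a worst case for this estimator. Third, we give a rescaling of the prior under which recovery holds with no relation between $N$ and $J$. The links need not be monotone, and the law of the factors is unknown.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 applies them to specific designs, and Section 5 discusses their scope. Conditions and proofs are in the Appendix.

## 2 Model description: setup and estimator

### 2.1 Nonlinear structured latent factor model

Subject $i\le N$ has factors $x_i\in\mathbb R^K$, and item $j\le J$ has loadings $a_j\in\mathbb R^K$. We observe
$$
Y_{ij}=F_j(x_i)+\varepsilon_{ij},\qquad F_j(x)=f_j(a_j\star x),\qquad \varepsilon_{ij}\sim\mathcal N(0,\sigma_*^2).\tag{1}
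$$
The links $f_j$ are independent centred Gaussian processes with covariance $\tau_*e^{-|u-u'|^2/2}$. We treat two forms of the index.

- **Single-index model:** $a\star x=a^\top x$. This is the model of Zhang, Wang and Shi (2025), with the length scale absorbed into the loadings.
- **Multi-index model:** $a\star x=(a_1x_1,\dots,a_Kx_K)$. With loadings common to all items, this is the GPLVM.

### 2.2 Structural identifiability and recovery

A known binary matrix $Q=(q_{jk})$ forces $a_{jk}=0$ when $q_{jk}=0$. Call $S_j=\{k:q_{jk}=1\}$ the *pattern* of item $j$. Let $\mathcal S$ be the family of patterns that occur, and put $R(S)=\{j:S_j=S\}$. Following Chen, Li and Zhang (2020), we call factor $k$ *structurally identifiable* if
$$
\bigcap_{S\in\mathcal S:\ k\in S}S=\{k\}.\tag{2}
$$

**Definition 1** (Recovery error). For estimated scores $\hat x_i$, put
$$
\mathrm{err}=\inf_{\mathcal A}\frac1N\sum_i\min\{1,|x_i-\mathcal A(\hat x_i)|\},\qquad
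\mathrm{err}_k=\inf_{g,h\in\mathbb R}\frac1N\sum_i\min\{1,|x_{ik}-g\hat x_{ik}-h|\},
$$
where $\mathcal A$ ranges over the affine maps of $\mathbb R^K$.

If $\mathrm{err}_k\to0$ and the fitted scores are bounded with variance bounded below, their correlation with the true scores tends to one in absolute value. Conversely, consistency of all factors in the angle metric of the papers above implies $\mathrm{err}\to0$.

**Definition 2** (Critical exponent). Factor $k$ is *isolated* if $\{k\}$ is the only pattern containing it. Put $\alpha_*=1/3$ in the single-index model with no isolated factor, and $\alpha_*=1/2$ in all other cases.

### 2.3 Estimation of scores, loadings and links

For candidate scores $z_i$ and loadings $b_j$, let $\mathbf C_j$ be the $N\times N$ matrix with entries $\exp(-|b_j\star z_i-b_j\star z_{i'}|^2/2)$. Put $\Sigma_j=\sigma^2I+\tau\mathbf C_j$ and $Y_j=(Y_{ij})_{i\le N}$. A *joint MAP estimator* $(\hat x,\hat b,\hat\tau,\hat\sigma^2)$ is any global maximizer of
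$$
-\frac12\sum_{j=1}^J\left\{\log\det\Sigma_j+Y_j^\top\Sigma_j^{-1}Y_j\right\}+\sum_{i=1}^N\log\pi(z_i)\tag{3}
$$
over the bounded region in condition A4. The prior $\pi$ may be flat or Gaussian, for example, and need not be the law of the factors.

In A4 the prior variance $\tau$ is kept within constant multiples of a number $\kappa$. The usual estimator has $\kappa=1$. The link $f_j$ is estimated by its posterior mean $\hat g_j$ at the maximizer, and we write $\hat G_j(z)=\hat g_j(\hat b_j\star z)$.

## 3 Asymptotic properties

We assume conditions A1–A4 of Appendix A.1. All conclusions hold simultaneously for all maximizers of (3).

**Theorem 1** (Sharp threshold). *Let $\kappa=1$, $N\to\infty$ and $\log J/\log N\to\alpha\in(0,\infty]$.*

*(i) If $\alpha>\alpha_*$, then $\mathrm{err}\to0$ in probability. Moreover, $\mathrm{err}_k\to0$ in probability for every $k$ satisfying (2).*

*(ii) If $\alpha<\alpha_*$, then there is $c>0$ such that $\Pr(\mathrm{err}\ge c)\to1$.*

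The failure in (ii) is a property of the estimator, and it can be repaired.

**Theorem 2** (Removing the threshold). *Let $\kappa=\min(1,J/N)$. Then the conclusions of Theorem 1(i) hold whenever $N,J\to\infty$. If $J$ is fixed, no estimator satisfies $\mathrm{err}\to0$ in probability.*

The mean responses are estimated well on both sides of the threshold.

**Theorem 3** (Mean responses). *In the setting of Theorem 1, or of the first part of Theorem 2, put $M=\min(N,J)$. There is a constant $C$ such that, with probability tending to one,*
$$
\frac1{NJ}\sum_{i,j}\{\hat G_j(\hat x_i)-F_j(x_i)\}^2\le\frac{(\log M)^C}{M}.
$$

Informally, the exponents arise as follows. Let $\kappa=1$ and $J=N^\alpha$ with $\alpha\le1$. The data determine the first $d\approx\log J/\log\log J$ powers of each factor. The prior allows polynomials of degree about $d/\alpha$ in the fitted scores.

A *fold* $x=z^2$ doubles the degree, so it becomes affordable when $\alpha<1/2$. The estimator can then use the sign of $z$ to memorize noise. Cross-loadings prevent folds in the single-index model, because a fold destroys the single-index form. The estimator can still *tear* the latent space into two small copies, and this becomes affordable when $\alpha<1/3$. The main work is to prove that no configuration of scores, however irregular, is cheaper than these two.

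## 4 Examples

The first three designs below appear in the simulations of Zhang, Wang and Shi (2025).

| Model | Patterns | Threshold | Recovered above the threshold |
|---|---|---|---|
| Single-index | $\{1\},\{2\}$ | $N^{1/2}$ | each factor |
| Single-index | $\{1\},\{1,2\}$ | $N^{1/3}$ | factor 1, and the pair up to an affine map |
| Single-index | $\{1,2\},\{1,3\},\{2,3\}$ | $N^{1/3}$ | each factor |
| GPLVM | $\{1,\dots,K\}$ | $N^{1/2}$ | the vector up to an affine map |

At $J=N^{2/5}$, the usual estimator is consistent for the third design and inconsistent for the first, although both satisfy (2) for every factor. The simulations in that paper take $N=5J$, a growth rate above both thresholds.

## 5 Discussion

With a known link, the design decides which factors can be recovered. With unknown links, it also decides how many items the joint MAP estimator needs, unless the prior is rescaled as in Theorem 2.

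The results concern global maximizers and give no guarantee for a particular algorithm. They use the squared exponential kernel and the bounds on scores and loadings in an essential way. We obtain no rate for the scores. Theorem 1 does not cover $\alpha=\alpha_*$, or $J\to\infty$ more slowly than every power of $N$. Its error terms decay slowly, so the exponents should not be read as finite-sample rules.

## Appendix A: Technical details

### A.1 Regularity conditions

The dimension $K$, the family $\mathcal S$, the laws below and the constants $C_0\ge1$, $\tau_*>0$, $\sigma_*>0$ are fixed.

**A1.** The patterns are nonempty and cover $[K]=\{1,\dots,K\}$, and $|R(S)|\ge J/C_0$ for all $S\in\mathcal S$.

**A2.** The $x_i$ have a common bounded density supported in the unit ball. The $x_i$, $a_j$, $f_j$ and $\varepsilon_{ij}$ are mutually independent.

**A3.** For $j\in R(S)$, the vector $a_j$ has law $\nu_S$, and $1/C_0\le|a_{jk}|\le C_0$ for $k\in S$. In the single-index model, $\nu_S$ has a density on $\mathbb R^S$.

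**A4.** The maximum in (3) is over $|z_i|\le C_0$, over $\sigma^2,\tau/\kappa\in[1/C_0,C_0]$, and over a closed set of loading matrices containing the true one. These matrices respect $Q$ and have entries bounded by $C_0$. The function $\pi$ is continuous and positive on $\{|z|\le C_0\}$.

### A.2 Notation and tools

Put $M=\min(N,J)$, $L=\log M$, $\ell=\log L$ and $n=\kappa N$. Then
$$
n\ge M,\qquad n=M^{\lambda+o(1)},
$$
with $\lambda=\max(1,1/\alpha)$ in Theorem 1 and $\lambda=1$ in Theorem 2. If $k\sim aL/\ell$, then $k!=M^{a+o(1)}$ and $C^k=M^{o(1)}$.

A quantity is *negligible* if it is $O(M^{-A})$ for every $A$. "Most $i$" means all but $o(N)$ indices. We write $y\approx y'$ if $N^{-1}\sum_i\min(1,|y_i-y'_i|)\to0$. From now on $z_i=\hat x_i$.

Each probabilistic bound below concerns only $(x,a,f,\varepsilon)$, has deterministic constants, and holds with probability tending to one. We intersect these events and fix an arbitrary sequence of outcomes in them, together with arbitrary maximizers. The remaining arguments are deterministic, so we may pass to subsequences. We include the weak convergence of the empirical law of the $x_i$ among these bounds.

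We use the following classical facts, always in fixed dimension.

**(F1)** (Remez inequality; Brudnyi and Ganzburg, 1973, with the Bernstein–Walsh growth bound.) Let $B\subset\mathbb R^p$ be a ball with centre $z_0$ and radius $s$, and let $U\subset B$ have $|U|\ge\theta|B|$. If $\deg P\le k$, then
$$
|P(z)|\le\{C_\theta(1+|z-z_0|/s)\}^k\sup_U|P|,\qquad z\in\mathbb C^p.
$$
Also $\sup_B|\nabla P|\le Ck^2s^{-1}\sup_B|P|$, which is Markov's polynomial inequality.

**(F2)** (Basu, Pollack and Roy, 2006.) Say that a set has *complexity* $r\ge2$ if it is a Boolean combination of at most $r$ polynomial inequalities of degree at most $r$. Such a set has at most $r^C$ connected components. Its image under a polynomial map of degree at most $r$ has complexity $r^C$.

**(F3)** (Wongkew, 1993.) Within a fixed ball, the $t$-neighbourhood of the zero set of a nonzero real polynomial of degree $r$ has volume at most $Crt$.

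**(F4)** (Hörmander, 1990, Theorem 4.4.2.) Let $\phi$ be plurisubharmonic on $\mathbb C^p$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$. Then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$.

**(F5)** Suppose that the empirical law of the $y_i$ converges to a law with a density, and that the polynomials $q_N$ have bounded degree. If $|q_N(y_i)|\le C$ for most $i$, the coefficients of $q_N$ are bounded. If $q_N(y)\approx0$, they tend to zero. To see this, normalize the coefficients and take a limit.

The reproducing kernel Hilbert space $\mathcal H$ of $e^{-|u-u'|^2/2}$ consists of the functions
$$
g(u)=e^{-u^\top u/2}\sum_\gamma c_\gamma u^\gamma,\qquad \|g\|^2=\sum_\gamma\gamma!\,c_\gamma^2<\infty
$$
(Steinwart, Hush and Scovel, 2006). The link $f_j$ has the same expansion with $c_\gamma=\xi_{j\gamma}\sqrt{\tau_*/\gamma!}$, where the $\xi_{j\gamma}$ are independent standard normal variables. Put $\Lambda_j^2=\tau_*\sum_\gamma2^{-|\gamma|}\xi_{j\gamma}^2$. These variables have exponential tails, and $\sum_j\Lambda_j^2\le CJ$. For an entire function $G$, let $\|G\|_*=\sup_z|G(z)|e^{-2KC_0^2|z|^2}$, the supremum being over complex $z$.

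**Lemma 1.**

*(a) $\|g(b\star\cdot)\|_*\le\|g\|$ for admissible $b$, and $\|f_j\|_*,\|F_j\|_*\le\Lambda_j$.*

*(b) On a fixed complex ball, the homogeneous part of $G$ of degree $k$ and the Taylor remainder after degree $k$ are at most $\|G\|_*(C/k)^{k/2}$. The Taylor polynomial $P$ of degree $k$ has $\|P\|_*\le(k+1)\|G\|_*$.*

*(c) Fix $A$ and a ball, and let $|\gamma|=O(L/\ell)$. There is $g\in\mathcal H$ with $|g(u)-u^\gamma|\le M^{-A}$ on the ball and $\|g\|^2\le\gamma!\,M^{o(1)}$. If $|\gamma|=1$, then $\|g\|^2\le L^{O(1)}$.*

**Proof.** Cauchy–Schwarz gives $|g(u)|\le\|g\|e^{|u|^2}$ and $|f_j(u)|\le\Lambda_je^{3|u|^2/2}$, which proves (a). Part (b) follows from Cauchy's estimate at radius $\sqrt k$, and from averaging $G(e^{it}z)$ over $t$.

For (c), take $q_0=\lceil2AL/\ell\rceil$ and
$$
g(u)=u^\gamma e^{-u^\top u/2}\prod_m\sum_{q\le q_0}\frac{u_m^{2q}}{2^qq!}.
$$
The error is at most $C^{|\gamma|+q_0}/q_0!$. Since $(2q)!\le4^qq!^2$, we have $\|g\|^2\le\gamma!\prod_m\sum_{q\le q_0}\binom{\gamma_m+2q}{\gamma_m}$. ∎

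**Lemma 2.** *Let $S\subset[K]$, let $U\subset\mathbb R^S$ be compact of complexity $r$, and let $\Psi:\mathbb R^S\to\mathbb R^S$ be polynomial of degree at most $r$. Simultaneously for all such $U,\Psi$ and all $t\ge M^{-1/(2K)}$,*
$$
\frac1N\#\{i:\operatorname{dist}(x_{i,S},\Psi(U))\le t\}\le C\int_U|\det\nabla\Psi|+Cr^Ct.
$$

**Proof.** By Chernoff's bound, each cube of a grid of mesh $M^{-1/(2K)}$ contains at most $CNM^{-1/2}$ of the $x_i$. The left side is therefore at most a constant times the volume of the $Ct$-neighbourhood of $\Psi(U)$ in a fixed ball. The volume of $\Psi(U)$ is at most the integral. By (F2), its boundary lies in a hypersurface of degree $r^{O(1)}$, and (F3) applies. ∎

### A.3 Proof of Theorem 3

For an $N\times J$ matrix $W$, define its *gain* $\Gamma(W)=2\langle\varepsilon,W\rangle-\|W\|_F^2$. Put $W_{ij}=\hat G_j(z_i)-F_j(x_i)$. We use the identity
$$
Y_j^\top\Sigma_j^{-1}Y_j=\min_{g\in\mathcal H}\Big\{\sigma^{-2}\sum_i(Y_{ij}-g(b_j\star z_i))^2+\tau^{-1}\|g\|^2\Big\},
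$$
in which the minimizer is the posterior mean.

Splitting the expansion of the kernel at degree $L$ writes $\mathbf C_j$ as a sum of two positive semidefinite matrices. One has rank $O(L^K)$ and trace at most $N$. The other has trace $N$ times a negligible quantity. Hence $0\le\log\det(I+\tau\mathbf C_j/\sigma^2)\le L^{O(1)}$ throughout the search region.

Take any admissible scores $z'_i$ and any $g'_j\in\mathcal H$, and put $W'_{ij}=g'_j(a_j\star z'_i)-F_j(x_i)$. Comparing (3) at the maximizer and at $(z',a,\hat\tau,\hat\sigma^2)$ gives
$$
\Gamma(W)-\frac c\kappa\sum_j\|\hat g_j\|^2\ \ge\ \Gamma(W')-\frac C\kappa\sum_j\|g'_j\|^2-JL^{O(1)}-2C_0\sum_i\log\frac{\max\pi}{\pi(z'_i)}.\tag{4}
$$

Comparison with $g=0$ gives $\sum_j\|\hat g_j\|^2\le CnJ$. Let $\bar G_j$ and $\bar F_j$ be the Taylor polynomials of $\hat G_j$ and $F_j$ of degree $\lceil L\rceil$. The matrix $\bar W_{ij}=\bar G_j(z_i)-\bar F_j(x_i)$ has rank $O(L^K)$. By Lemma 1, each row of $W-\bar W$ has norm $\sqrt J$ times a negligible quantity. Since $\|\varepsilon\|_{\rm op}^2\le C(N+J)\le2CNJ/M$,
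$$
\Gamma(W)\le C(L^KNJ/M)^{1/2}\|W\|_F-\|W\|_F^2+NJ/M.
$$

In (4), take $z'_i=x_i$ and let $g'_j$ be the expansion of $f_j$ truncated at $|\gamma|\le L$. Then $\sum_j\|g'_j\|^2\le CJL^K$, $\Gamma(W')\ge-NJ/M$ and $J/\kappa\le NJ/M$. It follows that
$$
\|W\|_F^2\le L^{O(1)}NJ/M,\qquad \sum_j\|\hat g_j\|^2\le L^{O(1)}Jn/M.\tag{5}
$$
The first bound is Theorem 3. ∎

### A.4 The true factors are polynomials in the fitted scores

This subsection holds for every finite $\lambda$.

**Lemma 3.** *Let $l\in S\in\mathcal S$ and $1\le k\le L/\ell$. Some linear combination $G_{l,k}$ of the $\hat G_j$, $j\in R(S)$, satisfies*
$$
\|G_{l,k}\|_*^2\le k!\,M^{\lambda-1+o(1)},\qquad \frac1N\sum_i\{G_{l,k}(z_i)-x_{il}^k\}^2\le k!\,M^{-1+o(1)},
$$
*uniformly in $k$. For $k=1$, the second bound improves to $L^{O(1)}/M$.*

**Proof.** Let $g$, with coefficients $c_\gamma$, be given by Lemma 1(c) with $A=1$. Use the monomial $u^k$ in the single-index model and $u_l^k$ in the multi-index model. The Gaussian variable $\xi_j=\sum_\gamma c_\gamma\sqrt{\gamma!/\tau_*}\,\xi_{j\gamma}$ has variance $\|g\|^2/\tau_*$, and $\mathrm E[\xi_jf_j(u)]=g(u)$.

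In the multi-index model put $v(a)=a_l^{-k}$. In the single-index model, consider the monomials of degree $k$ in $L^2(\nu_S)$, and let $v$ be the element of the dual basis that corresponds to $a_l^k$. Then $\mathrm E[v(a)(a^\top x)^k]=x_l^k$. Sets of $\nu_S$-measure at least $1/2$ have volume bounded below, so by (F1) the Gram matrix of these monomials has least eigenvalue at least $c^k$. In both models, therefore, $|v(a_j)|\le C^k$.

Put $\beta_j=v(a_j)\xi_j/|R(S)|$ for $j\in R(S)$. As an estimate of $x_l^k$, the sum $\sum_j\beta_jF_j(x)$ has bias at most $C^k/M$ and variance at most $C^k\|g\|^2/J$. Also $\mathrm E|\beta|^2\le C^k\|g\|^2/J$. By Markov's inequality, the corresponding empirical bounds hold for all $S,l,k$ at the cost of a factor $L^2$. Take $G_{l,k}=\sum_j\beta_j\hat G_j$, and apply Cauchy–Schwarz and (5). ∎

Fix $S\in\mathcal S\cup\{[K]\}$ and put $p=|S|$. While $S$ is fixed, $x_i$ and $z_i$ denote the subvectors indexed by $S$. When $S=[K]$, take $G_{l,k}$ from any pattern containing $l$. In all cases $G_{l,k}$ depends only on the coordinates in $S$.

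Fix a small $\eta\in(0,1)$, and set
$$
d=\lfloor(1-\eta)L/\ell\rfloor,\qquad D=\lceil(\lambda+\eta)L/\ell\rceil,\qquad \lambda'=\frac{\lambda+2\eta}{1-\eta}.
$$
Then $D/d\le\lambda'$ for large $M$. For $k\le d$, let $P_{l,k}$ be the Taylor polynomial of $G_{l,k}$ of degree $D$, and put $P_{l,0}=1$. By Lemma 1(b), $P_{l,k}$ also satisfies the bounds of Lemma 3. Define
$$
\Phi=(P_{l,1})_{l\in S},\qquad H_{l,k}=P_{l,k+1}-\Phi_lP_{l,k},\qquad \rho=(\bar G_j-\bar F_j\circ\Phi)_{j:\,S_j\subset S}.
$$
Telescoping gives
$$
P_{l,k}-\Phi_l^k=\sum_{m=1}^{k-1}\Phi_l^{k-1-m}H_{l,m}.\tag{6}
$$

We have $d!\le M^{1-\eta}$. So Lemma 3 and (5) show that, outside a fraction $O(L^{-K-2})$ of the indices,
$$
\max_{l,\,k\le d}|P_{l,k}(z_i)-x_{il}^k|\le M^{-\eta/3},\quad |\Phi(z_i)-x_i|\le L^{O(1)}M^{-1/2},\quad |\bar W_i|^2\le L^{O(1)}J/M.\tag{7}
$$
Here $\bar W_i$ is the $i$th row. The map $\bar F=(\bar F_j)_j$ has first and second derivatives $O(\sqrt J)$ on fixed balls. Hence, for a suitable $C_1$, these $z_i$ strictly satisfy the four inequalities that define
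$$
E=\Big\{z\in\mathbb R^p:\ |z|\le2C_0,\ |\Phi(z)|\le2,\ \sum_{l,\,k<d}H_{l,k}(z)^2\le M^{-\eta/2},\ |\rho(z)|^2\le L^{C_1}J/M\Big\}.
$$
This set has complexity $L^2$. We first show that it is not too thin.

**Lemma 4.** *There is $s=L^{-O(1)}$ such that, outside a fraction $O(L^{-K-2})$ of the indices, (7) holds and the closed real ball $B(z_i,s)$ lies in $E$.*

We call these indices *regular*.

**Proof.** The boundary $\partial E$ lies in a compact null set of complexity $L^2$. By Lemma 2, for a suitable $t=L^{-O(1)}$, we may discard the indices with $\operatorname{dist}(x_i,\Phi(\partial E))\le2t$.

Take a remaining $i$ satisfying (7). Let $z'\in\partial E$ be nearest to $z_i$, at distance $s'$. The segment $[z_i,z']$ lies in $E$, and $|\Phi(z')-\Phi(z_i)|\ge t$. So along the segment some $\Phi_l$ traverses an interval of length $t/\sqrt K$.

Let $q(y)=\sum_mq_my^m$ be the Chebyshev polynomial of degree $k=\lfloor cL/\ell\rfloor$ for that interval, with extreme values $\pm1$. If $c$ is small, then $k\le d$ and $\sum_m|q_m|\le(C/t)^k\le M^{\eta/8}$. By (6), the polynomial $P=\sum_mq_mP_{l,m}$ is within $1/2$ of $q(\Phi_l)$ on $E$.

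Thus $P$ alternates in sign, with modulus at least $1/2$, at $k+1$ ordered points of the segment. Its divided difference at these points has modulus at least $(s')^{-k}/2$. By Cauchy's estimate, that modulus is at most $C\|P\|_*\le M^{O(1)}$. Hence $s'\ge M^{-O(1)/k}=L^{-O(1)}$. ∎

For compact $U\subset\mathbb R^p$ with interior, define the following version of Siciak's (1962) extremal function:
$$
V_U(z)=\frac1{2D}\log\max\{|P(z)|:\deg P\le2D,\ \max_U|P|\le1\},\qquad z\in\mathbb C^p.
$$
It is continuous, nonnegative and plurisubharmonic. Put $T=\eta\ell/(20(\lambda+1))$.

**Lemma 5.** *If $V_E(z)\le T$, then*
$$
|P_{l,d}(z)-\Phi_l(z)^d|\le\tfrac12\max(1,|\Phi_l(z)|)^d,\qquad |\Phi(z)|\le Ce^{\lambda'V_E(z)}.
$$

**Proof.** We have $|H_{l,k}(z)|\le M^{-\eta/4}e^{2DT}\le M^{-\eta/8}$, so (6) gives the first bound. In particular $|P_{l,d}|\le2^{d+1}$ on $E$. Applying the definition of $V_E$ to $P_{l,d}^2$ gives $|P_{l,d}(z)|\le2^{d+1}e^{DV_E(z)}$. Combine this with the first bound and take $d$th roots. ∎

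The next lemma adapts the $\bar\partial$ proof of the Bernstein–Walsh approximation theorem.

**Lemma 6.** *For each fixed $A$, there is a real polynomial map $\tilde\Phi$, with degree bounded independently of $N$ and $J$, such that $|\tilde\Phi(z_i)-\Phi(z_i)|\le L^{-A}$ for all regular $i$.*

**Proof.** Let $E_0$ be the union of the balls in Lemma 4, and put $V=V_{E_0}\ge V_E$. By (F1), $V\le C$ on the complex $s$-neighbourhood of $E_0$. Applying the definition of $V$ to translates of $P$ gives $|V(z+v)-V(z)|\le C$ for $|v|\le s$. Powers of the coordinates and (F1) give
$$
\log^+|z|-C\le V(z)\le\log^+|z|+C\ell.
$$

Let $\chi$ be the indicator of $\{V<T/2\}$, mollified at scale $s$. Then $\chi=1$ where $V<T/2-C$. Also $|\bar\partial\chi|\le C/s$, and $\bar\partial\chi$ is supported in $\{|V-T/2|\le C\}$. On that set $|z|\le L^{O(1)}$, and $|\Phi|\le L^{O(1)}$ by Lemma 5.

For a fixed integer $m$, (F4) gives a solution of $\bar\partial u=\Phi_l\bar\partial\chi$ with
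$$
\int|u|^2e^{-2mV}(1+|z|^2)^{-2}\le C_mL^Ce^{-mT},
$$
where the exponent $C$ does not depend on $m$. The entire function $\tilde\Phi_l=\chi\Phi_l-u$ is square integrable against $(1+|z|)^{-2m-4}$. It is therefore a polynomial of degree at most $m+1$.

On the complex $s$-ball about a regular $z_i$, we have $V\le C$, and $u=\Phi_l-\tilde\Phi_l$ is holomorphic. The mean value inequality gives $|u(z_i)|^2\le C'_mL^{C'}e^{-mT}$, with $C'$ independent of $m$. Since $e^T$ is a fixed positive power of $L$, a large fixed $m$ suffices. Finally, take real parts of the coefficients. ∎

Cross-loadings give an additional constraint.

**Lemma 7.** *In the single-index model, let $S\in\mathcal S$ have $p\ge2$. There is $C_2$ such that $|\nabla^2\Phi(z_i)|\le L^{C_2}M^{-1/2}$ for most $i$.*

**Proof.** Write $\delta$ for any bound of the form $L^{O(1)}M^{-1/2}$. At a regular $z_i$, Markov's polynomial inequality, applied to $\Phi$ and to linear functionals of $\rho$, gives
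$$
|\nabla\Phi|+|\nabla^2\Phi|\le L^{O(1)},\qquad \sum_j(|\nabla\rho_j|^2+|\nabla^2\rho_j|^2)\le J\delta^2.
$$
Lemma 2 with $U=\{z\in E:|\det\nabla\Phi|\le1/L\}$ then shows that $|\nabla\Phi(z_i)^{-1}|\le L^{O(1)}$ for most $i$.

Since $f'_j(a_j^\top x_i)\sim\mathcal N(0,\tau_*)$, for most $i$ at least three quarters of the items in $R(S)$ satisfy
$$
|f'_j(a_j^\top x_i)|\ge2/L,\qquad \Lambda_j\le L,\qquad |\nabla\rho_j(z_i)|+|\nabla^2\rho_j(z_i)|\le\delta.
$$
Fix such $i$ and $j$. Write $a=a_j$ and $\bar F_j(x)=\bar f(a^\top x)$. At $a^\top\Phi(z_i)$ we have $|\bar f'|\ge1/L$ and $|\bar f''|\le CL$.

The function $\bar G_j$ is constant in the directions of a hyperplane $\mathcal P\perp\hat b_j$. For unit vectors $v\in\mathcal P$ and $v'\in\mathbb R^p$, differentiating $\rho_j$ at $z_i$ gives
$$
|\bar f'\,a^\top\nabla\Phi\,v|\le\delta,\qquad |\bar f''\,(a^\top\nabla\Phi\,v)(a^\top\nabla\Phi\,v')+\bar f'\,a^\top\nabla^2\Phi(v,v')|\le\delta.
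$$
So the hyperplane $\nabla\Phi\,\mathcal P$ makes an angle at most $\delta$ with $a^\perp$, and $|a^\top\nabla^2\Phi(v,v')|\le\delta$.

Consider the symmetric bilinear map $\Theta(y,y')=\nabla^2\Phi(\nabla\Phi^{-1}y,\nabla\Phi^{-1}y')$ at $z_i$. We have shown that $|a^\top\Theta(y,\cdot)|\le\delta$ for unit $y\perp a$. With $\Theta_{qm}(a)=a^\top\Theta(e_q,e_m)$, this gives
$$
\operatorname{def}(\Theta,a):=\max_{q,r,m}|a_r\Theta_{qm}(a)-a_q\Theta_{rm}(a)|\le\delta.
$$

Suppose that $\operatorname{def}(\Theta,\cdot)$ vanishes identically for some symmetric $\Theta$. Since $p\ge2$, the linear forms must be $\Theta_{qm}(a)=c_ma_q$, and symmetry forces every $c_m=0$. Hence, for each $\Theta\ne0$, the defect is positive $\nu_S$-almost surely.

By compactness and the law of large numbers, there is $c>0$ such that, for every symmetric $\Theta$, at least half of the items in $R(S)$ have $\operatorname{def}(\Theta,a_j)\ge c|\Theta|$. One of them is among the three quarters above. Therefore $|\Theta|\le\delta$, and so $|\nabla^2\Phi(z_i)|\le\delta$. ∎

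### A.5 Proof of Theorem 1(i) and Theorem 2

**Proposition 1.** *Let $S\in\mathcal S$. Suppose that either (a) $\lambda<2$, or (b) $\lambda<3$, the model is single-index and $|S|\ge2$. Then $x_S\approx\mathcal A_S(z_S)$ for some affine maps $\mathcal A_S$.*

**Proof.** Take $\eta$ small in terms of $\lambda$.

*Step 1: most pairs of points are thick.* Take $\tilde\Phi$ from Lemma 6. Choose $A$ so large that the last term in Lemma 2 is $o(1)$ for $r=L^2$ and $t=2L^{-A}$. Let
$$
E_1=\{z\in E:|\tilde\Phi(z)-\Phi(z)|\le L^{-A}\},\qquad \tilde E=\{z\in\mathbb R^p:|\tilde\Phi(z)|\le4\}.
$$
In case (b), add the inequality of Lemma 7 to the definition of $E_1$. For most $i$ we have $z_i\in E_1$ and $|\tilde\Phi(z_i)-x_i|\le t$.

Let $d\mu=|\det\nabla\tilde\Phi|\,dz$. Lemma 2 gives $\mu(E_1)\ge c$. The area formula and Bézout's theorem give $\mu(\tilde E)\le C$.

Fix $\theta>0$. For distinct $z,z'\in E_1$, intersect $\tilde E$ with the line through them, and let $I$ be the component containing $z'$. Say that $z'$ is *thick from* $z$ if $I$ is bounded and $|E_1\cap I|\ge\theta|I|$. Call the pair *thick* if each point is thick from the other.

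In polar coordinates about $z$, the density of $\mu$ along a line is $|q|$, where $q$ is a polynomial of bounded degree. If $I$ is unbounded, then $\tilde\Phi$ is constant on the line and $q=0$. Otherwise $\sup_I|q|\le C|I|^{-1}\int_I|q|$. Hence $\int_{E_1\cap I}|q|\le C\theta\int_I|q|$ on each component where thickness fails.

Integrating over lines, the points of $E_1$ that are not thick from $z$ have $\mu$-measure at most $C\theta$. By Fubini's theorem, some $z\in E_1$ forms a thick pair with every $z'\in E_1$ outside a set of $\mu$-measure $C\theta$.

It suffices to show that, for fixed $\theta$ and uniformly over thick pairs,
$$
\tilde\Phi(z')-\tilde\Phi(z)-\nabla\tilde\Phi(z)(z'-z)\to0.\tag{8}
$$
Indeed, for the point $z$ just chosen, let $U$ be the set of $z'\in E_1$ where this difference has norm at least $\theta$. By (8), eventually $\mu(U)\le C\theta$. By Lemma 2, $U$ contains a fraction at most $C\theta+o(1)$ of the $z_i$. Since $\theta$ is arbitrary, the proposition follows.

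*Step 2: local limits on the line.* Take any sequence of thick pairs. Parametrize the line by arclength $t$, and let $t$ range over $\mathbb C$. Let the components containing the two points have centres $t_1,t_2$ and half-lengths $s_1\le s_2$. Thickness gives $s_2\le C$, and so $\Delta:=|t_1-t_2|\le C$.

By (F1), $V_E(t)\le\log\{C(1+|t-t_r|/s_r)\}$ for $r=1,2$. By Lemma 5, the maps $\varphi_r(\zeta)=\Phi(t_r+s_r\zeta)$ satisfy $|\varphi_r(\zeta)|\le C(1+|\zeta|)^{\lambda'}$ on discs whose radii tend to infinity. Along a subsequence they converge locally uniformly to polynomials of degree at most $\lambda'$.

The maps $\tilde\Phi(t_r+s_r\zeta)$ have bounded degree and are bounded on $[-1,1]$. They are within $o(1)$ of $\varphi_r$ on a subset of measure $2\theta$, so they have the same limits. Their norm is $4$ at $\pm1$ and at most $3$ somewhere in between. Thus the limits are not constant.

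The limits are affine. In case (a) this holds because $\lambda'<2$. In case (b) it holds because (F1) gives
$$
|\Phi''(t)|\le M^{-1/2+o(1)}\quad\text{for }|t-t_r|\le s_r.\tag{9}
$$

If $\Delta/s_2$ stays bounded, both points lie in a bounded range of the coordinate $\zeta$ for $r=2$, and (8) follows. It remains to exclude $\Delta/s_2\to\infty$, which we now assume.

*Step 3: each component uses nearly $d$ degrees.* The function $w(t)=\log\max(1,\max_l|P_{l,d}(t)|)$ is subharmonic, with total Riesz mass at most $D$. By Lemma 5, for bounded $\zeta$ it differs from $d\log\max(1,|\varphi_r(\zeta)|_\infty)$ by at most $\log2$.

The limits of the $\varphi_r$ are not constant. So Jensen's formula gives a fixed $\varrho$ such that each disc $\{|t-t_r|\le\varrho s_r\}$ eventually carries mass at least $(1-\eta)d$. The two discs are eventually disjoint, so $2(1-\eta)d\le D$. In case (a) this is false for small $\eta$, and that case is complete.

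*Step 4: case (b).* Write $s_1=\Delta L^{-b}$ with $b>0$, and put $r_*=\sqrt{L/\ell}$. Since $e^{Cr_*^2}=M^{o(1)}$, Lemma 3 and Cauchy's estimate give
$$
w\le\lambda L/2+o(L),\qquad \log|\Phi''|\le(\lambda-1)L/2+o(L)\qquad\text{on }|t-t_1|\le r_*.\tag{10}
$$

The disc of radius $r$ about $t_1$ has mass at least $(1-\eta)d$ for $r\ge\varrho s_1$, and at least $2(1-\eta)d$ for $r\ge2\Delta$. Since $w\ge0$, Jensen's formula shows that its mean on $|t-t_1|=r_*$ is at least $(1-\eta)^2(1+b)(1-o(1))L$. As $\lambda<3$, (10) forces $b<1/2$ when $\eta$ is small.

On the disc $|t-t_1|\le r_*$ with the two discs $|t-t_r|<s_1$ removed, consider the harmonic function
$$
\psi(t)=\log\frac{2|t-t_1||t-t_2|}{s_1\Delta}.
$$
It is nonnegative on the two small circles and at least $(1+b-o(1))\ell$ on the large circle. On the segment $[t_1,t_2]$ it is at most $b\ell+C$. Apply the maximum principle to the subharmonic function $\log|\Phi''|$, using (9) and (10). On $[t_1,t_2]$ we obtain
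$$
\log|\Phi''|\le\frac L2\Big(-1+\frac{\lambda b}{1+b}+o(1)\Big)\le\frac L2\Big(-1+\frac\lambda3+o(1)\Big)\to-\infty.
$$

Thus $\Phi(t_2)-\Phi(t_1)=\Phi'(t_1)(t_2-t_1)+o(1)$. By Step 2, the left side is bounded and $|\Phi'(t_1)|\ge c/s_1$. This contradicts $\Delta/s_1\to\infty$. ∎

**Proof of Theorem 1(i) and the first part of Theorem 2.** In these settings $\lambda<1/\alpha_*$. Every factor then lies in a pattern covered by Proposition 1, so $\mathrm{err}\to0$.

Let $k$ satisfy (2), and let $S\ni k$ be a covered pattern. By (F5), $\mathcal A_S$ is eventually invertible. Solving for the $k$th coordinate gives
$$
c_Sz_k+c'_S\approx u_S^\top x,
$$
where $c_S>0$ and $u_S$ is a unit vector supported in $S$. It suffices to show that every limit point of $u_S$ is $\pm e_k$.

Take two covered patterns $S,S'$ containing $k$, with $c_S\le c_{S'}$ along a subsequence. Eliminating $z_k$ and using (F5) gives $u_S-(c_S/c_{S'})u_{S'}\to0$. Hence $u_S-u_{S'}\to0$. If all patterns containing $k$ are covered, every limit is supported in their intersection, which is $\{k\}$.

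Otherwise $\{k\}\in\mathcal S$. Lemma 6 for this pattern gives $x_k\approx q_N(c_Sz_k+c'_S)$, with $q_N$ of bounded degree. By (F5), along a subsequence $q_N\to q$ and $u_S\to u$, with $x_k=q(u^\top x)$ almost surely. By A2 this is a polynomial identity, so $u=\pm e_k$. ∎

**Proof of the second part of Theorem 2.** Fix $J$ and condition on the links and loadings. Given $Y$, the $x_i$ are independent with bounded densities, and the bound for $x_i$ depends only on row $i$ of $Y$. So for some $c>0$, eventually at least half of these conditional laws give mass at most $1/2$ to every ball of radius $c$.

The sets $\{(x,z):|x-\mathcal A(z)|\le c\}$ form a Vapnik–Chervonenkis class, and the $\hat x_i$ are fixed given $Y$. By the uniform law of large numbers for independent variables, $|x_i-\mathcal A(\hat x_i)|>c$ for a fraction at least $1/4-o_P(1)$ of the indices, uniformly in $\mathcal A$. ∎

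### A.6 Proof of Theorem 1(ii)

Here $M=J$ and $N=J^{\lambda+o(1)}$ with $\lambda>1/\alpha_*$. In particular $\log N=O(L)$ and $JL^{O(1)}=o(N)$. We may assume that $\max_j\Lambda_j\le L$. Put $c_*=\mathrm E|\varepsilon_{11}|/9$ and $c_0=9c_*^2/2$. We show that the maximizer has gain at least $(K\sigma_*^2+c_0)N$, and that consistent scores cannot achieve this.

*Step 1: competitors with large gain.* Write $F=(F_j)_j$, and let $\varepsilon_i$ be the $i$th row of $\varepsilon$. Given $x_i$, the rows of $\nabla F(x_i)$ are independent and sub-Gaussian. By A1, A3 and Bernstein's inequality, $\nabla F(x_i)^\top\nabla F(x_i)\succeq cJI$ for all $i$.

Let $\Pi_i$ project onto the column space of $\nabla F(x_i)$. Define $x'_i$ by $\nabla F(x_i)(x'_i-x_i)=\Pi_i\varepsilon_i$. For all $i$, we have $|\Pi_i\varepsilon_i|\le L$ and $|x'_i-x_i|\le CL/\sqrt J$. Consequently,
$$
|F(x'_i)-F(x_i)-\Pi_i\varepsilon_i|+|\Pi_i\varepsilon_i|_\infty\le CL^2/\sqrt J.
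$$

Number the factors so that factor 1 is isolated, if there is an isolated factor. Let item 1 load on it, and put $\omega_i=\operatorname{sign}\varepsilon_{i1}$. Fix a ball $B(z^0,3s_0)$ in the search region on which $2C_0\log(\max\pi/\pi)\le c_0/2$. Let $q_j$ be the Taylor polynomial of $f_j$ of degree $d_1-1$, where $d_1=\lceil(1+\eta)L/\ell\rceil$. Its error on fixed balls is at most $J^{-(1+\eta)/2+o(1)}$.

**The fold, for $\alpha_*=1/2$.** Put
$$
z'_i=z^0+s_0\big(\omega_iv_i,\ x'_{i2},\dots,x'_{iK}\big),\qquad v_i=\sqrt{x'_{i1}+3}\in[1,3].
$$
Either the model is multi-index or factor 1 is isolated. In both cases $a_j\star x'_i$ is a polynomial of degree at most two in $a_j\star z'_i$, with bounded coefficients. Substitute it into $q_j$. For item 1, add the affine function of $a_1\star z'_i$ that equals $c_*\omega_iv_i$.

The part of $q_j$ of degree $k$ becomes a polynomial of degree at most $2k$, with coefficients at most $L(C/k)^{k/2}$. Lemma 1(c) gives $g'_j\in\mathcal H$ within $1/J$ of the resulting polynomial, with
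$$
\|g'_j\|^2\le J^{o(1)}\max_{1\le k\le d_1}(2k)!/k^k=J^{1+\eta+o(1)}.
$$

**The tear, for $\alpha_*=1/3$.** Put $z'_i=z^0+s_0\omega_ie_1+L^{-1/2}x'_i$ and $v_i=1$. For item $j$, let
$$
u_\pm=a_j^\top z^0\pm s_0a_{j1},\qquad q_\pm(u)=q_j\big(\sqrt L(u-u_\pm)\big)\pm c_*\mathbf 1\{j=1\}.
$$
The coefficients of $q_\pm$ are at most $J^{o(1)}$, because $\max_{k\le d_1}(CL/k)^{k/2}=J^{o(1)}$.

If $a_{j1}=0$, put $q=q_+=q_-$. Otherwise $|u_+-u_-|\ge2s_0/C_0$, and we let $q$ be the Hermite interpolant of degree less than $2d_1$ with $q\equiv q_\pm$ modulo $(u-u_\pm)^{d_1}$. Interpolation multiplies the coefficient bound by at most $C^{d_1}=J^{o(1)}$. Hence, for $|u-u_\pm|\le C/\sqrt L$,
$$
|q(u)-q_\pm(u)|\le J^{o(1)}L^{-d_1/2}=J^{-(1+\eta)/2+o(1)}.
$$
Lemma 1(c) gives $g'_j$ within $1/J$ of $q$, with $\|g'_j\|^2\le J^{o(1)}(2d_1)!=J^{2+2\eta+o(1)}$.

**The gain.** In both constructions $\sum_j\|g'_j\|^2=o(N)$ for small $\eta$, since $\lambda>1/\alpha_*$. The rows of $W'$ are
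$$
W'_i=\Pi_i\varepsilon_i+c_*\omega_iv_ie_1+r_i,\qquad |r_i|\le J^{-\eta/3}.
$$
By Taylor truncation, $W'$ and the matrix with rows $\nabla F(x_i)(x'_i-x_i)$ have rank $O(L^K)$ up to negligible errors. The same is then true of $(r_i)$. So $|\langle\varepsilon,r\rangle|\le CL^{K/2}NJ^{-\eta/3}=o(N)$.

By the law of large numbers,
$$
\Gamma(W')\ge\sum_i\big\{|\Pi_i\varepsilon_i|^2+2c_*|\varepsilon_{i1}|-9c_*^2\big\}-o(N)=(K\sigma_*^2+2c_0-o(1))N.
$$
Now (4) gives
$$
\Gamma(W)\ge(K\sigma_*^2+c_0)N.\tag{11}
$$

*Step 2: the maximizer has boundedly many sheets.* Apply Section A.4 with $S=[K]$. By Markov's polynomial inequality, $|\nabla\rho|\le L^{O(1)}$ on the balls of Lemma 4. Choose a grid in $z$-space of mesh $L^{-O(1)}$ such that $\rho$ oscillates by at most $L^{-K}$ on each cube containing a regular $z_i$. Let $U$ be the union of the grid hyperplanes within $|z|\le2C_0$.

Next choose a large fixed $A$, put $t=L^{-A}$, and take $\tilde\Phi$ from Lemma 6. Divide $x$-space into cubic *cells* of side $t$. For a cell with centre $y$, put $B_y=B(y,(K+2)t)$. This ball contains $\tilde\Phi(z_i)$ for every regular $i$ with $x_i$ in the cell.

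Discard the irregular indices, and those whose ball $B_y$ meets $\tilde\Phi(U)$. The complexity of $U$ does not depend on $A$. So by Lemma 2, for large $A$ the discarded set $\mathcal I$ has size $O(NL^{-K-2})$.

By (F2), $\tilde\Phi^{-1}(B_y)$ has at most $m'$ components, where $m'$ is a constant. Label each retained index by the component containing $z_i$, using labels $1,\dots,m'$ in each cell. Give label $0$ to $\mathcal I$. A *class* consists of the retained indices with the same cell and label. Its component avoids $U$, so it lies in a single grid cube.

Since $\bar W_i=\rho(z_i)+\bar F(\Phi(z_i))-\bar F(x_i)$, (7) gives, for large $A$,
$$
\bar W_i=W^0_i+r_i,\qquad W^0_i=\rho_{\mathrm{class}(i)}+\nabla\bar F(y)\{\Phi(z_i)-x_i\},\qquad |r_i|\le2L^{-K}.
$$
Here $\rho_{\mathrm{class}}$ is the value of $\rho$ at one member of the class.

*Step 3: bounding the gain.* A union bound over subsets gives $\|\varepsilon_{\mathcal I}\|_{\rm op}^2\le C(J+|\mathcal I|\log N)$. As $\bar W$ has rank $O(L^K)$, the discarded rows contribute at most $CL^K\|\varepsilon_{\mathcal I}\|_{\rm op}^2=o(N)$ to the gain.

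In a cell with $N_y$ subjects, the matrix $(r_i)$ has rank $O(L^K)$. The cells depend only on $x$, so their noise matrices all have operator norm at most $C(\sqrt{N_y}+\sqrt J)$. Summing over the $L^{O(1)}$ cells gives
$$
\Big|\sum_{i\notin\mathcal I}\langle\varepsilon_i,r_i\rangle\Big|\le CL^{-K/2}(N+JL^{O(1)})=o(N).
$$
Also $|\bar W_i|^2\ge(1-1/L)|W^0_i|^2-L|r_i|^2$.

Let $\mathcal V$ be the linear space of matrices that vanish on $\mathcal I$ and whose other rows are a class vector plus an element of the column space of $\nabla\bar F(y)$. Then $W^0\in\mathcal V$, and so
$$
\Gamma(W)\le(1-1/L)^{-1}\|\mathrm{Proj}_{\mathcal V}\,\varepsilon\|_F^2+o(N).
$$

For a fixed labelling, $\mathcal V$ is independent of $\varepsilon$ and has dimension at most $KN+JL^{O(1)}$. At most $\exp\{N\theta\log(em'/\theta)\}$ labellings have no more than $\theta N$ labels different from $1$. Choose a small constant $\theta$. The chi-square tail bound and a union bound then show that, whenever the labelling is of this kind,
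$$
\Gamma(W)\le(K\sigma_*^2+c_0/2)N.\tag{12}
$$

*Step 4: consistent scores use one sheet.* Suppose that $\mathrm{err}\to0$ along a subsequence, so that $x\approx\mathcal A(z)$ for affine maps $\mathcal A$. By (F5), $\mathcal A$ is eventually invertible. Since $\tilde\Phi(z)\approx x$, (F5) also shows that $\tilde\Phi\circ\mathcal A^{-1}$ converges coefficientwise to the identity.

This map is therefore eventually a diffeomorphism from the ball of radius $3$ onto a set containing the ball of radius $2$. So in each cell, all retained indices with $|\mathcal A(z_i)|<3$ belong to one component. Give that component label $1$.

Only $o(N)$ indices then have another label. Hence (12) holds, contradicting (11). We conclude that $\mathrm{err}$ is eventually bounded away from zero, uniformly on events whose probability tends to one. ∎
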